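# Exact Finite-Horizon Memory in Coarse Finite-Volume Prediction with Nonlinear Flux

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a uniform periodic grid with $P$ parent cells of $r$ fine cells each. Polemitis, Christakis and Drikakis proved that predicting the parent averages of the linear upwind scheme for $L$ steps takes $(P-1)\min\{L,r-1\}$ additional continuous coordinates. We determine this number for nonlinear flux. For first-order upwinding with a $C^2$ flux of positive derivative and any consistent explicit Runge–Kutta method, it equals $\min\{(P-1)L,\,P(r-1)\}$. This holds for all $P,r\ge2$ and all $L$, on every open support containing a constant state near which the flux is not affine. The value is the largest that conservation permits, and no exact continuous autonomous encoding is then smaller than the fine state. When $P$ exceeds an explicit threshold, we prove the corresponding law for Godunov and Roe schemes with WENO reconstruction, including the one-dimensional Euler equations near constant states with nonzero characteristic speeds. Under a similar threshold and for generic mesh ratios, we prove it for the scalar forward Euler upwind scheme in several dimensions, provided every directional flux has nonzero second derivative. For the one-dimensional upwind scheme at generic Courant numbers and nonzero flux curvature, omitting only the coordinates forced by nonlinearity costs a worst-case error of exactly second order in the amplitude.

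## 1 Introduction

A finite-volume calculation can be summarized by its averages over blocks of cells, called parents. These averages do not determine their own future, and one may ask how many further numbers are needed to predict them for $L$ steps. For periodic linear advection with upwind fluxes and forward Euler time stepping, Polemitis, Christakis and Drikakis [1] found the answer. With $P$ parents of $r$ children each, the map from the fine state to the coarse history has rank
$$
P+(P-1)\min\{L,r-1\}. \tag{1}
$$
The rank stops $r-1$ short of the fine dimension. A zero-mean profile repeated in every parent changes all parent-interface fluxes by the same amount, so it is never observed.

A small example shows why nonlinearity should matter. Take two parents with two children each, and consider a state and an infinitesimal perturbation
$$
(u,u\mid u',u'),\qquad(-\alpha,\alpha\mid-\alpha',\alpha').
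$$
Let $\lambda,\lambda'>0$ be the local Courant numbers. In the first step the two outflows change by $\lambda\alpha$ and $\lambda'\alpha'$. In the second they change by $\lambda(1-2\lambda)\alpha$ and $\lambda'(1-2\lambda')\alpha'$. A nonzero perturbation can balance the outflows in both steps only if $\lambda=\lambda'$. Thus a variation of wave speed exposes the hidden profile.

The question is how many hidden directions are exposed at each horizon. We show that for nonlinear upwinding the answer is always the largest one compatible with conservation.

### 1.1 Contributions

Nonlinear conservation laws, Runge–Kutta stages, high-order reconstruction and the Euler equations are all left open in [1, Section 8.1]. This paper makes four contributions, all on uniform periodic grids with a fixed time step.

1. For scalar upwinding with a nonaffine $C^2$ flux of positive derivative, we prove that the maximal rank of the coarse history is
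$$
\min\{P+(P-1)L,\;Pr\}
$$
for all $P,r\ge2$, all $L$, and every consistent explicit Runge–Kutta method. This gives the exact memory, the sharp delay and the minimal autonomous dimension. For analytic flux and forward Euler under the CFL condition, the memory law holds on every open support.

2. We extend the law to a class of one-dimensional schemes for systems of $m$ equations, provided $P$ is at least $m(r-1)+1$ times the width of the flux stencil. The class contains Godunov and Roe schemes with WENO reconstruction for the Euler and shallow-water equations, near constant states with nonzero characteristic speeds.

3. For scalar upwinding with forward Euler in $D\ge2$ dimensions, we obtain the rank $\min\{P^D+(P^D-1)L,(Pr)^D\}$. We assume generic mesh ratios and nonzero flux curvature in every direction. At intermediate horizons we also assume $P\ge r^{D-1}+r+2$.

4. In the setting of item 1, with nonzero flux curvature and outside finitely many Courant numbers, we measure the cost of insufficient memory. If the memory suffices for the linearized scheme but not for the nonlinear one, the optimal error on data of amplitude $\epsilon$ is of exact order $\epsilon^2$.

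### 1.2 Relation to observability, dynamical sampling, and closure modeling

The closest work is [1]. We take from it the encoder formulation, the flux-divergence queue, and the arguments by invariance of domain. Its sequel [2] studies what information closes a single step, with examples for Heun's method and for Burgers' equation. It does not address memory over several steps.

Observability of discretized linear equations goes back at least to Cohn and Dee [3]. The Vandermonde structure of aliased Fourier modes, used in Sections 5 and 6, is the basic mechanism of dynamical sampling as developed by Aldroubi, Davis and Krishtal [4]. Other results on exact closure by delays or auxiliary variables appear in [5–7].

The use of Jacobian ranks for nonlinear observability is classical [8]. Genericity theorems such as those of Aeyels [9] and Takens [10] perturb the dynamics or the observation, so they do not decide the rank for a prescribed scheme observed through block averages. Recovering at second order the directions lost by a linearization is a standard idea in control theory; see Coron [11]. The Borsuk–Ulam argument in Section 7 is that of DeVore, Howard and Micchelli [12]. What is new here is the construction of states at which the rank is maximal at each horizon.

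**Organization.** Section 2 records the upper bound that follows from conservation. Section 3 introduces the nonlinear upwind hierarchy, and Section 4 proves the main theorem. Sections 5 and 6 treat high-order schemes, systems and several dimensions. Section 7 concerns approximate prediction. Sections 8 and 9 contain the discussion and conclusions.

## 2 Finite-volume closure and the conservation bound

Let the periodic grid have $Pr$ cells in each of $D$ directions, where $P,r\ge2$. It has $N=(Pr)^D$ cells, grouped into $P^D$ parents of $r^D$ children. Each cell carries a value in $\mathbb R^m$. Let $R$ denote parent averaging and $\mathcal F$ one step of a conservative scheme. The coarse history of a fine state $x$ is
$$
\mathcal O_L(x)=(Rx,\,R\mathcal F(x),\dots,R\mathcal F^L(x)).
$$

A *support* is a nonempty open set $\Omega\subset\mathbb R^{mN}$ on which $\mathcal O_L$ is defined and continuous. As in [1], the centralized memory $d_L^{\rm cen}(\Omega)$ is the least $d$ for which there are a continuous encoder $M:\Omega\to\mathbb R^d$ and an arbitrary decoder $G$ with
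$$
\mathcal O_L(x)=G(Rx,M(x)),\qquad x\in\Omega .
$$
Write $\mathcal O_L'(x)$ for the Jacobian, and put
$$
k_L=m\min\{P^D+(P^D-1)L,\;N\}.
$$

**Proposition 1 (Conservation bound).** *Every conservative scheme satisfies $d_L^{\rm cen}(\Omega)\le k_L-mP^D$ on every support. Wherever the Jacobian exists, $\operatorname{rank}\mathcal O_L'(x)\le k_L$.*

*Proof.* Each increment $R\mathcal F^{t+1}(x)-R\mathcal F^t(x)$ sums to zero over the parents. Hence the history lies in a linear space of dimension $m(P^D+(P^D-1)L)$, which gives the rank bound.

One encoder stores the $L$ increments, omitting one parent from each. Up to scaling, this is the anchored flux-divergence queue of [1]. Another stores all children but one in every parent, from which $x$ can be recovered. Their dimensions are $m(P^D-1)L$ and $m(N-P^D)$. ∎

Suppose the scheme is $C^1$ near the constant state $\bar U\mathbf 1$. We call $\bar U$ *maximal at horizon $L$* if every neighborhood of $\bar U\mathbf 1$ contains a state $x$ with $\operatorname{rank}\mathcal O_L'(x)=k_L$. Among such constant states, a limit of maximal states is maximal.

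## 3 Periodic nonlinear upwind hierarchy

In this section and the next, $D=m=1$. Consider $u_t+f(u)_x=0$, where $f$ is $C^2$ and $f'>0$ on an open interval $\mathcal I$. Let $h$ be the cell width, and set $g=(\Delta t/h)f$ and $(Su)_i=u_{i-1}$. With time measured in units of $\Delta t$, upwinding gives
$$
\dot u=(S-I)g(u). \tag{2}
$$
Functions and products of grid vectors are taken componentwise.

We let $\mathcal F$ be one step of size one of a consistent explicit Runge–Kutta method for (2). Forward Euler gives
$$
\mathcal F(u)_i=u_i-g(u_i)+g(u_{i-1}).
$$
If $g'\le1$, this is a convex combination of $u_i$ and $u_{i-1}$, so $\mathcal F$ maps $\mathcal I^N$ into itself. The scheme of [1] is the case $g(u)=\lambda u$.

We index cells by their depth behind the outflow face of parent $K$:
$$
x_K^{[j]}=x_{Kr+r-1-j},\qquad j\ge0.
$$
Depths $j\ge r$ continue into the upstream parents. Let $\Pi$ be the parent shift, so that $RS^r=\Pi R$, and let
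$$
\mathcal N=\{v:S^rv=v,\ Rv=0\}.
$$
This space is $S$-invariant and has dimension $r-1$. We use one result from [1], namely Theorem 1 and Corollary 1 there with $\lambda=1$: the stacked matrix $(RS^n)_{0\le n\le L}$ has rank (1), and its kernel is $\mathcal N$ when $L\ge r-1$.

On a product support $\Omega=\prod_K\Omega_K$, an encoder is *product-local* if it consists of continuous maps $M_K:\Omega_K\to\mathbb R^{m_K}$, each reading only the children of parent $K$.

## 4 Exact finite-horizon memory

We begin with two standard facts. The first turns a Jacobian rank into an encoder bound.

**Lemma 1 (Encoder lower bound).** *Suppose $\mathcal O_L$ is $C^1$ near $x\in\Omega$ and $\operatorname{rank}\mathcal O_L'(x)=k$. If $\mathcal O_L$ factors through a continuous map $E:\Omega\to\mathbb R^e$, then $e\ge k$. In particular, if $k=k_L$, then $d_L^{\rm cen}(\Omega)=k_L-mP^D$.*

*Proof.* Choose a complement $V$ of $\ker\mathcal O_L'(x)$. The restriction of $\mathcal O_L$ to $x+V$ is an immersion at $x$, so it is injective on a small $k$-dimensional ball. Then $E$ is injective on that ball, and invariance of domain gives $e\ge k$. For the last claim, take $E=(R,M)$ and use Proposition 1. ∎

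For real or complex matrices $M_0,M_1$ of equal size, let $\overline M_1:\ker M_0\to\operatorname{coker}M_0$ be the map induced by $M_1$. Define
$$
\varrho(M_0,M_1)=\operatorname{rank}M_0+\operatorname{rank}\overline M_1 .
$$

**Lemma 2 (Rank gained at first order).** *We have*
$$
\varrho(M_0,M_1)=\operatorname{rank}\begin{pmatrix}M_1&M_0\\M_0&0\end{pmatrix}-\operatorname{rank}M_0. \tag{3}
$$
*If $M(\epsilon)=M_0+\epsilon M_1+o(\epsilon)$, then there is $c>0$ such that, for small $\epsilon>0$, at least $\varrho(M_0,M_1)$ singular values of $M(\epsilon)$ exceed $c\epsilon$.*

*Proof.* Choose bases in which $M_0=\operatorname{diag}(I,0)$. Then $\overline M_1$ is the lower right block of $M_1$, and block elimination gives (3). Moreover,
$$
\operatorname{diag}(I,\epsilon^{-1}I)\,M(\epsilon)\longrightarrow\begin{pmatrix}I&0\\ *&\overline M_1\end{pmatrix}.
$$
The limit has rank $\varrho(M_0,M_1)$, and the scaling matrix has norm at most $\epsilon^{-1}$. The fixed changes of basis affect only $c$. ∎

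**Theorem 1 (Finite-horizon memory for nonlinear flux).** *Let $P,r\ge2$ and $L\ge0$. Let $g\in C^2(\mathcal I)$ satisfy $g'>0$, and let $\mathcal F$ be a consistent explicit Runge–Kutta step for (2). Suppose $g$ is not affine on any neighborhood of $\bar u\in\mathcal I$. Then there are states $x$ arbitrarily close to $\bar u\mathbf 1$ with*
$$
\operatorname{rank}\mathcal O_L'(x)=\min\{P+(P-1)L,\;Pr\}. \tag{4}
$$
*Consequently, every support containing $\bar u\mathbf 1$ satisfies*
$$
d_L^{\rm cen}(\Omega)=\min\{(P-1)L,\;P(r-1)\}. \tag{5}
$$

*For forward Euler with $g'\le1$, two further statements hold. First, if $g$ is real analytic, then (4) holds for almost every $x\in\mathcal I^N$, and (5) holds for every nonempty open $\Omega\subset\mathcal I^N$. Second, on every product support in $\mathcal I^N$, a product-local encoder needs $m_K\ge\min\{L,r-1\}$ for each $K$, and these bounds are attained simultaneously.*

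*Proof.* We first prove (4) for a quadratic model in the limit of zero time step, and then transfer it to the given scheme.

*Step 1: a polynomial family.* Let $\mathcal F_\tau$ be the Runge–Kutta step of size $\tau$ for
$$
\dot u=V(u):=(S-I)(u+\tfrac12u^2).
$$
It is polynomial in $(\tau,u)$ and equals $u+\tau V(u)+O(\tau^2)$. Define
$$
Y_0(\tau,u)=Ru,\qquad Y_{n+1}(\tau,u)=\frac{Y_n(\tau,\mathcal F_\tau(u))-Y_n(\tau,u)}{\tau}.
$$
By induction these are polynomials, and $Y_n(0,u)$ is the $n$th time derivative of $Ru(t)$ at $t=0$ along the exact flow of $V$. For $\tau\ne0$, the vector $Y=(Y_0,\dots,Y_L)$ is an invertible linear transform of the coarse history of $\mathcal F_\tau$.

For a grid vector $w$, write
$$
\partial_uY(\tau,\epsilon w)=M_0(\tau)+\epsilon M_1(\tau)+O(\epsilon^2),\qquad \varrho(\tau)=\varrho(M_0(\tau),M_1(\tau)).
$$
We will find $w$ with $\varrho(0)\ge k_L$.

The blocks of $M_0(0)$ are $R(S-I)^n$, so its rank is (1). If $L\le r-1$, this equals $k_L$, and we take $w=0$. In Steps 2–4 we assume $L\ge r$, so that $\ker M_0(0)=\mathcal N$, and we put
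$$
s=\min\{L-r+1,\;r-1\}.
$$

*Step 2: conditions for invisibility at second order.* Let $v\in\ker\overline M_1(0)\subset\mathcal N$. Set
$$
v(t)=e^{t(S-I)}v,\qquad w(t)=e^{t(S-I)}w,\qquad\phi(t)=v(t)w(t).
$$
The second variation of the flow in the directions $v,w$ solves
$$
\dot b=(S-I)(b+\phi) \tag{6}
$$
with $b(0)=0$, and $M_1(0)v$ lists the derivatives of $Rb$ at $t=0$ through order $L$. This vector lies in the range of $M_0(0)$. After adding a homogeneous solution, we therefore have a solution of (6) with $Rb(t)=O(t^{L+1})$.

Put $Z=\frac{d}{dt}+1$, so that (6) reads $(Z-S)b=(S-I)\phi$. Applying $R\sum_{j=0}^{r-1}Z^{r-1-j}S^j$ gives
$$
(Z^r-\Pi)Rb=R(S-I)\psi,\qquad\psi=\sum_{j=0}^{r-1}Z^{r-1-j}S^j\phi .
$$
The left side is $O(t^s)$. The $K$th entry of the right side is $(\psi^{[0]}_{K-1}-\psi^{[0]}_K)/r$. Hence, for $0\le n<s$, the number
$$
\Lambda_{K,n}:=\bigl(Z^n\psi_K^{[0]}\bigr)(0)=\sum_{j=0}^{r-1}\bigl(Z^{r-1+n-j}\phi_K^{[j]}\bigr)(0)
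$$
is independent of $K$.

*Step 3: evaluation of $\Lambda_{K,n}$.* Expand $v_K^{[j]}=\sum_\zeta a_\zeta\zeta^j$ over the $r$th roots of unity $\zeta\ne1$, and write $\xi=\zeta-1$. Then
$$
v_K^{[j]}(t)=\sum_\zeta a_\zeta\zeta^je^{\xi t},\qquad w_K^{[j]}(t)=e^{-t}\sum_{l\ge j}w_K^{[l]}\frac{t^{l-j}}{(l-j)!}.
$$
We have $Z(e^{-t}\chi)=e^{-t}\chi'$, and the $p$th derivative of $e^{\xi t}t^i/i!$ at zero is $\binom pi\xi^{p-i}$. Therefore
$$
\Lambda_{K,n}=\sum_\zeta a_\zeta\sum_{l=0}^{r-1+n}w_K^{[l]}\,\Gamma_{n,l}(\xi), \tag{7}
$$
where
$$
\Gamma_{n,l}(\xi)=\xi^{r-1+n-l}\sum_{j=0}^{\min\{l,r-1\}}\binom{r-1+n-j}{l-j}(1+\xi)^j .
$$
For $l\le r-1$, expand $(1+\xi)^j$ and use the Chu–Vandermonde identity
$$
\sum_{j=i}^{l}\binom{r-1+n-j}{l-j}\binom ji=\binom{r+n}{l-i}.
$$
This gives $\Gamma_{n,l}=\sum_{k=0}^l\binom{r+n}{k}\xi^{r-1+n-k}$. Consecutive depths thus differ by a single monomial:
$$
\Gamma_{n,l}-\Gamma_{n,l-1}=\binom{r+n}{l}\xi^{r-1+n-l},\qquad1\le l\le r-1. \tag{8}
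$$

*Step 4: staggered dipoles.* For $K=1,\dots,P-1$, put
$$
e_K=\min\{(K-1)s,\;r-1-s\},\qquad l_K=r-1-e_K,
$$
so that $s\le l_K\le r-1$. Define $w$ by
$$
w_K^{[l_K]}=1,\qquad w_K^{[l_K-1]}=-1,
$$
with all other entries zero. In particular, $w$ vanishes in parent $0$.

The terms of (7) with $l\ge r$ involve depths at most $s-2$ in parent $K-1$, where $w$ vanishes. Hence $\Lambda_{0,n}=0$, and (8) gives
$$
\Lambda_{K,n}=\binom{r+n}{l_K}\sum_\zeta a_\zeta(\zeta-1)^{e_K+n},\qquad1\le K\le P-1 .
$$
By Step 2 these numbers vanish for $0\le n<s$. The exponents $e_K+n$ cover all integers from $0$ to $\min\{(P-1)s,r-1\}-1$. The $r-1$ nodes $\zeta-1$ are distinct, so we obtain $\min\{(P-1)s,r-1\}$ independent conditions on $v$. Therefore
$$
\varrho(0)\ge P+(P-1)(r-1)+\min\{(P-1)s,\,r-1\}=k_L .
$$

*Step 5: transfer to the given scheme.* For every $\tau$ we have $\operatorname{rank}M_0(\tau)\le\operatorname{rank}M_0(0)$. For $L\le r-1$ this follows from Proposition 1. For $L\ge r$ it holds because every block of $M_0(\tau)$ is $R$ times a polynomial in $S$, and so annihilates $\mathcal N$.

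The block matrix in (3) is polynomial in $\tau$. Its rank is at least its rank at $\tau=0$, except at finitely many $\tau$. Thus $\varrho(\tau)\ge k_L$ outside a finite set $\mathcal X$, which depends only on $P,r,L$ and the method.

Arbitrarily close to $\bar u$ there are intervals on which $g''\ne0$, and $g'$ is injective on them. We can therefore choose $u_*$ arbitrarily close to $\bar u$ with
$$
\kappa=g''(u_*)\ne0,\qquad\lambda=g'(u_*)\notin\mathcal X .
$$
The substitution $u=u_*\mathbf 1+(\lambda/\kappa)\tilde u$ turns (2) into $\dot{\tilde u}=\lambda(S-I)\tilde g(\tilde u)$, with $\tilde g(0)=0$ and $\tilde g'(0)=\tilde g''(0)=1$. Runge–Kutta methods commute with affine substitutions. By the chain rule, the transformed history has the same first and second derivatives at $\tilde u=0$ as the history of $\mathcal F_\lambda$.

Lemma 2 now gives rank at least $k_L$ at $\tilde u=\epsilon w$ for small $\epsilon>0$. Proposition 1 and Lemma 1 yield (4) and (5).

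*Step 6: the statements for forward Euler.* If $g$ is analytic, some minor of $\mathcal O_L'$ of order $k_L$ is a nonzero analytic function on the connected set $\mathcal I^N$. Its zero set has measure zero, so Lemma 1 applies on every support.

For the local bound we adapt the argument of [1]. Put $q=\min\{L,r-1\}$. For $t<q$, the outflow
$$
Q_K^t=g\bigl((\mathcal F^t(x))_K^{[0]}\bigr)
$$
depends only on $x_K^{[0]},\dots,x_K^{[t]}$. It is strictly increasing in $x_K^{[t]}$, since that partial derivative is a product of values of $g'$. Thus $Q_K^0,\dots,Q_K^{q-1}$ determine $x_K^{[0]},\dots,x_K^{[q-1]}$.

Vary these $q$ values in a small ball, and adjust $x_K^{[r-1]}$ to keep the parent average fixed. The other messages and the inflows $Q_{K-1}^t$, $t<q$, do not change. The history then determines the outflows $Q_K^t$, so $M_K$ is injective on the ball and $m_K\ge q$.

Conversely, store these $q$ values in every parent. If $L\le r-1$, they give all the required fluxes. If $q=r-1$, they and $Rx$ give the whole fine state. ∎

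For $L\ge r$, the value (5) exceeds $(P-1)(r-1)$. Hence, for forward Euler with $g\in C^2$ and $0<g'\le1$, the memory law of [1] holds on $\mathcal I^N$ at such a horizon if and only if $g$ is affine.

**Corollary 1 (Sharp delay and minimal autonomous dimension).** *Under the hypotheses of the first part of Theorem 1, put*
$$
L_*=r-1+\left\lceil\frac{r-1}{P-1}\right\rceil .
$$
*Every neighborhood of $\bar u\mathbf 1$ contains a nonempty open set $W$ with the following properties. The history through time $L_*$ distinguishes all states of $W$, but two distinct states of $W$ have the same history through time $L_*-1$. Every continuous encoding on $W$ from which an autonomous model reproduces the parent averages has dimension at least $Pr$.*

*Proof.* The number $L_*$ is the least $L$ with $k_L=Pr$. Let $W$ be a small ball about a point where $\mathcal O_{L_*}'$ is injective. Then $\mathcal O_{L_*}$ is injective on $W$. The map $\mathcal O_{L_*-1}$ takes values in a linear space of dimension less than $Pr$, so by invariance of domain it is not injective on $W$. The last claim is Lemma 1. ∎

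**Remark 1.** Formula (4) cannot hold at every state when $L\ge r$. If $S^rx=x$, all parent averages equal the conserved mean at all times. Hence $\mathcal N\subset\ker\mathcal O_L'(x)$ for every flux.

## 5 High-order schemes and systems

When there are enough parents, the example in the introduction becomes a general argument. Let $D=1$, and consider
$$
U_i^{n+1}=U_i^n-\Phi_{i+1/2}^n+\Phi_{i-1/2}^n,\qquad\Phi_{i+1/2}=\Phi(U_{i-a+1},\dots,U_{i+b}),
$$
where $a,b\ge0$ and $a+b\ge1$. Any Runge–Kutta stages are absorbed into $\Phi$. Assume $\Phi$ is $C^1$ near the constant states with values in an open set $\mathcal U\subset\mathbb R^m$.

The linearization at $U\mathbf 1$ is $A(S;U)$, where $A(z;U)$ is a matrix Laurent polynomial with powers $z^{-b},\dots,z^a$ and $A(1;U)=I$. We make three hypotheses.

- **(H1)** For each $U\in\mathcal U$ there is a basis of real row vectors $\ell_p(U)$, $1\le p\le m$, such that $\ell_p(U)A(z;U)=\mu_p(z;U)\ell_p(U)$ with scalar $\mu_p$.
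- **(H2)** For $U$ in a dense subset of $\mathcal U$, each $\mu_p(\cdot\,;U)$ is injective on each set $\{z:z^r=\omega\}$ with $\omega^P=1$.
- **(H3)** Put $\chi_p(T;U)=\prod_{\zeta^r=1,\,\zeta\ne1}(T-\mu_p(\zeta;U))$. As $p$ varies and $U$ ranges over any nonempty open subset of $\mathcal U$, the products $\chi_p(T;U)\ell_p(U)$ span the row-vector polynomials in $T$ of degree less than $r$.

**Theorem 2 (Memory of general one-dimensional schemes).** *Assume (H1)–(H3). Every $\bar U\in\mathcal U$ is maximal at each horizon $L\le r-1$. If*
$$
P\ge(a+b)\bigl(m(r-1)+1\bigr),
$$
*then $\bar U$ is maximal at every horizon, and every support containing $\bar U\mathbf 1$ satisfies*
$$
d_L^{\rm cen}(\Omega)=m\min\{(P-1)L,\;P(r-1)\}.
$$

*Proof.* Since maximality passes to limits, we may assume that $\bar U$ lies in the dense set of (H2).

*Step 1: cumulative variables.* Fix $x$ near $\bar U\mathbf 1$. Given a periodic grid function $C$, let $v^n$ solve the scheme linearized along the orbit of $x$, with $v^0=(I-S)C$. Let $\phi_i^n$ be the linearized flux at face $i+1/2$. Define $C^0=C$ and $C^{n+1}=C^n-\phi^n$. Then $v^n=(I-S)C^n$. Writing $(\Sigma C)_K=C_{Kr+r-1}$ for sampling at the parent faces, we have
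$$
rRv^n=(I-\Pi)\Sigma C^n. \tag{9}
$$

Consider the square linear map
$$
\mathcal T_x:C\mapsto(\Sigma C^0,\dots,\Sigma C^{r-1}).
$$
At a constant state $U\mathbf 1$ we have $C^n=A(S;U)^nC$. In characteristic variables and Fourier modes, $\mathcal T_{\bar U\mathbf 1}$ therefore splits, up to nonzero column factors, into the Vandermonde matrices
$$
\bigl(\mu_p(z;\bar U)^n\bigr)_{0\le n<r,\ z^r=\omega}.
$$
These are invertible by (H2). Hence $\mathcal T_x$ is invertible for all $x$ near $\bar U\mathbf 1$.

Let $L\le r-1$. By (9), the range of $\mathcal O_L'(x)$ contains every history with zero total at each time. Constant perturbations supply $m$ further directions. The rank is thus $m(P-1)(L+1)+m=k_L$.

*Step 2: a state made of plateaus.* By (H3), we can choose values $U^1,\dots,U^J$, arbitrarily near $\bar U$, whose products $\chi_p\ell_p$ span the $mr$-dimensional polynomial space. The first value supplies $m$ independent products, and each later value can be chosen to add at least one. So we may take $J\le m(r-1)+1$.

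Let $x$ equal $U^j$ on a run of $a+b$ consecutive parents, with disjoint runs for different $j$, and let it equal $\bar U$ elsewhere. We show that $\mathcal O_r'(x)$ is injective, which gives full rank for all $L\ge r$.

Let $v\in\ker\mathcal O_r'(x)$. Since $Rv=0$, partial summation gives $v=(I-S)C$ with $\Sigma C=0$. By (9),
$$
\Sigma C^n=c_n\mathbf 1\quad(0\le n\le r),\qquad c_n\in\mathbb R^m,\quad c_0=0 .
$$

*Step 3: each plateau imposes a recurrence.* Fix $j$ and $p$, and write $\mu,\ell,\chi$ for the corresponding objects at $U^j$. The product
$$
\Psi(T,z)=\prod_{\zeta^r=1}\bigl(T-\mu(\zeta z)\bigr)
$$
is unchanged when $z$ is multiplied by an $r$th root of unity. Hence
$$
\Psi(T,z)=\sum_{n=0}^r\sum_k\psi_{n,k}T^nz^{rk},\qquad-b(r-n)\le rk\le a(r-n).
$$
Also $\Psi(\mu(z),z)=0$ and $\Psi(T,1)=(T-1)\chi(T)$.

Let $i+1/2$ be the parent face for which the $j$th run consists of the cells $i-ar+1,\dots,i+br$. The value $C^n_{i-rk}$ depends on $x$ only through the cells $i-rk-an+1,\dots,i-rk+bn$. For the indices occurring in $\Psi$, these cells lie in the run. So $\ell C^n_{i-rk}=(\mu(S)^nS^{rk}\ell C)_i$, and
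$$
0=\bigl(\Psi(\mu(S),S)\,\ell C\bigr)_i=\sum_{n,k}\psi_{n,k}\,\ell c_n=\sum_{n=0}^{r-1}\chi^{(n)}\,\ell\,(c_{n+1}-c_n),
$$
where $\chi^{(n)}$ denotes the coefficient of $T^n$ in $\chi$.

This holds for every $j$ and $p$. By the spanning property, $c_{n+1}=c_n$ for all $n<r$, so every $c_n$ vanishes. Thus $\mathcal T_xC=0$, which gives $C=0$ and $v=0$. Lemma 1 gives the memory formula. ∎

We now verify the hypotheses for standard schemes, described in [13, 14].

**Corollary 2 (Godunov, Roe and WENO schemes).** *Consider one of the following equations, on a set of states where no characteristic speed vanishes:*

- *a scalar law whose $C^1$ flux is affine on no interval $(m=1)$;*
- *the shallow-water equations with positive depth $(m=2)$;*
- *the ideal-gas Euler equations with $\gamma>1$ and positive density and pressure $(m=3)$.*

*Use the Godunov or Roe flux and a consistent explicit Runge–Kutta method with $\varsigma$ stages. Use the linear upwind-biased reconstruction of order $2k-1$, $k\ge1$, or its componentwise WENO version with Jiang–Shu weights and a positive regularization parameter. Then (H1)–(H3) hold. In particular, the memory law of Theorem 2 holds at all horizons if $P\ge2k\varsigma(m(r-1)+1)$.*

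*Proof.* We may take $a=b=k\varsigma$. Near the stated constant states both numerical fluxes are $C^1$, and they linearize to upwinding in each characteristic field. For Godunov's flux for a system, this follows from Lax's construction of the Riemann solution by the implicit function theorem. The WENO weights are smooth, sum to one, and equal the linear weights on constant data. So WENO linearizes to the linear reconstruction.

Let $\lambda_p$ be the signed Courant numbers, and let $\mathcal R(y)=1+y+\cdots$ be the stability polynomial of the method. Then (H1) holds with the left eigenvectors of the flux Jacobian and
$$
\mu_p(z)=\mathcal R\bigl(|\lambda_p|\,\nu(z^{\operatorname{sgn}\lambda_p})\bigr).
$$
Here $\nu$ is the unique Laurent polynomial with powers $z^{1-k},\dots,z^k$ such that $\nu(e^{-\mathrm i\theta})=-\mathrm i\theta+O(\theta^{2k})$. It has the classical form
$$
\nu(e^{-\mathrm i\theta})=-\frac{(k-1)!\,k!}{(2k)!}\Bigl(2\sin\frac\theta2\Bigr)^{2k}-\mathrm i\sin\theta\sum_{j=0}^{k-1}\frac{(j!)^2}{(2j+1)!}\Bigl(2\sin\frac\theta2\Bigr)^{2j}.
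$$
Indeed, the sum truncates the expansion of $\theta/\sin\theta$, and the first term cancels the coefficient of $z^{-k}$. For $-\pi<\theta\le\pi$, the real part determines $|\theta|$, and the imaginary part then determines $\theta$. Thus $\nu$ is injective on the unit circle, and $\operatorname{Re}\nu<0$ there except at $z=1$.

For distinct $N$th roots of unity $z,z'$, the polynomial $\mathcal R(\lambda\nu(z))-\mathcal R(\lambda\nu(z'))$ in $\lambda$ has a nonzero linear term. So only finitely many Courant numbers violate the injectivity in (H2). Each $\lambda_p$ is continuous and constant on no open set, which proves (H2).

Next, $\chi_p$ depends only on $\lambda=|\lambda_p|$. Its coefficient of $(T-1)^{r-1-j}$ is a polynomial $E_j\lambda^j+O(\lambda^{j+1})$, where $E_j$ is the $j$th elementary symmetric function of the numbers $-\nu(\zeta)$, with $\zeta^r=1$ and $\zeta\ne1$. These numbers have positive real parts and are closed under conjugation, so $E_j>0$. The $r$ coefficients vanish to different orders at $\lambda=0$, and hence are linearly independent. Therefore $\chi_p$ spans the polynomials of degree less than $r$ as $\lambda$ ranges over any interval. This proves (H3) for $m=1$.

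For the two systems, use the field with speed $\sigma=u+c$, where $u$ is the velocity and $c$ the wave speed relative to the fluid. Its left eigenvector in conserved variables is, respectively,
$$
(\sigma-2u,\;1)\qquad\text{or}\qquad\Bigl(\tfrac{\gamma+1}2u^2-\sigma u,\;\sigma-\gamma u,\;\gamma-1\Bigr).
$$
In any open set of states, $\sigma$ and $u$ vary independently over intervals. For fixed $\sigma$, the polynomial $\chi_p$ is fixed, while the eigenvectors span $\mathbb R^m$ because their entries have distinct degrees in $u$. Varying $\sigma$ proves (H3). ∎

**Remark 2.** Some relation between $P$ and the stencil width is necessary in Theorem 2. For smooth $g$, take $\Phi_{i+1/2}=g(\hat u)+g'(\hat u)(u_i-\hat u)$, where $\hat u$ is the mean of $u_{i-N+1},\dots,u_i$. Its linearizations at constant states are those of the upwind scheme. On the grid of $N$ cells, however, $\hat u$ is the conserved mean, and $\mathcal N$ stays invisible.

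## 6 Several space dimensions

Let $D\ge2$ and $m=1$. With the shifts $S_\alpha$ and mesh ratios $\sigma_\alpha=\Delta t/h_\alpha$, consider
$$
\mathcal F(u)=u+\sum_{\alpha=1}^D\sigma_\alpha(S_\alpha-I)f_\alpha(u).
$$
We say that a statement holds for *generic* $\sigma$ if it holds outside the zero set of a nonzero polynomial. This polynomial may depend on $P$, $r$ and the derivatives of the fluxes at the constant state considered.

**Theorem 3 (Multidimensional upwind memory).** *Let $f_\alpha\in C^2$, with $f_\alpha'(\bar u)>0$ and $f_\alpha''(\bar u)\ne0$ for every $\alpha$. For generic $\sigma\in(0,\infty)^D$, the state $\bar u$ is maximal at all horizons $L\le r^D-1$ and $L\ge2r^D-2$. If $P\ge r^{D-1}+r+2$, it is maximal at every horizon. In these cases, every support containing $\bar u\mathbf 1$ satisfies*
$$
d_L^{\rm cen}(\Omega)=\min\{(P^D-1)L,\;P^D(r^D-1)\}.
$$

*Proof.* Put $n_0=r^D$, $\lambda_\alpha=\sigma_\alpha f_\alpha'(\bar u)$ and $\kappa_\alpha=\sigma_\alpha f_\alpha''(\bar u)$. Place the origin at the downstream corner cell of a parent. For $z$ with $z_\alpha^{Pr}=1$, let $e_z(i)=\prod_\alpha z_\alpha^{-i_\alpha}$. Products and powers of such $z$ are componentwise. We call $z^r$ the *class* of $z$, and write $\mathcal G=\{\zeta:\zeta^r=1\}$. Define
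$$
\mu(z)=1+\sum_\alpha\lambda_\alpha(z_\alpha-1),\qquad\beta(z)=\sum_\alpha\kappa_\alpha(z_\alpha-1),\qquad\varphi(z)=\prod_\alpha\frac1r\sum_{j=0}^{r-1}z_\alpha^j .
$$
Then $Re_z$ is $\varphi(z)$ times the coarse Fourier mode of class $z^r$.

Write $\mathcal O_L'(\bar u\mathbf 1+\epsilon w)=M_0+\epsilon M_1(w)+o(\epsilon)$, and extend $M_1$ complex-linearly in $w$. The second variation obeys $b^{n+1}=\mu(S)b^n+\beta(S)(v^nw^n)$, where $v^n,w^n$ are linearized solutions. As sequences in $n$, lying in the classes $z^r$ and $(zy)^r$ respectively, we obtain
$$
M_0e_z=\varphi(z)\mu(z)^n,\qquad M_1(e_y)e_z=\varphi(zy)\beta(zy)\sum_{k=0}^{n-1}\mu(zy)^{n-1-k}\bigl(\mu(z)\mu(y)\bigr)^k. \tag{10}
$$

*Step 1: the horizon $L=n_0-1$.* Call $w$ parent-periodic if it lies in the span of the $e_\eta$, $\eta\in\mathcal G$. For such $w$, both $M_0$ and $M_1(w)$ are block diagonal, with one $n_0\times n_0$ block for each class.

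Fix a class $\omega\ne1$, and let $J=\{\alpha:\omega_\alpha=1\}$. Write each $z$ of this class as $z=z'\zeta$, where $z'$ equals $1$ on $J$ and $\zeta\in\mathcal G$ equals $1$ off $J$. Then $\varphi(z)\ne0$ exactly when $\zeta=1$. Put
$$
\theta_z=\mu(z)\mu(\bar\zeta).
$$
As polynomials in $\sigma$, these $n_0$ quantities are distinct. Indeed, $\mu(z)$ is the only irreducible factor of $\theta_z$ that involves a variable $\sigma_\alpha$ with $\alpha\notin J$. It is normalized by its constant term, and it determines $z$. So for generic $\sigma$ the $\theta_z$ are distinct and all $\beta(z')$ are nonzero.

Let $w_J$ be the sum of the $e_\eta$ over those $\eta\in\mathcal G\setminus\{1\}$ that equal $1$ off $J$. If $\zeta\ne1$, only $\eta=\bar\zeta$ contributes to $M_1(w_J)e_z$. By (10),
$$
M_0e_{z'}=\varphi(z')\theta_{z'}^n,\qquad M_1(w_J)e_z=\varphi(z')\beta(z')\frac{\theta_z^n-\theta_{z'}^n}{\theta_z-\theta_{z'}} .
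$$
These $n_0$ sequences are independent by the Vandermonde determinant. Thus $\ker M_0$ is spanned by the modes with $\varphi(z)=0$, and the $\omega$-block of $\overline M_1(w_J)$ is invertible.

The determinant of this block is therefore a nonzero polynomial in the parent-periodic vector $w$. Fix a real parent-periodic $w$ at which these determinants are nonzero for all $\omega\ne1$. The class $\omega=1$ contributes rank one, so
$$
\varrho(M_0,M_1(w))\ge1+(P^D-1)n_0=k_{n_0-1}.
$$
By Lemma 2, the Jacobian at $\bar u\mathbf 1+\epsilon w$ maps onto all histories with constant total when $\epsilon$ is small. Truncating the histories proves maximality for every $L\le n_0-1$.

*Step 2: reduction for $L\ge n_0$.* The kernel of $M_0$ is unchanged, and $\overline M_1(w)$ remains injective in every class $\omega\ne1$. In the class $1$ it vanishes, because $\varphi\beta=0$ on $\mathcal G$. Its kernel is therefore
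$$
\mathcal N=\operatorname{span}\{e_\zeta:\zeta\in\mathcal G\setminus\{1\}\}.
$$
Call a class *regular* if none of its components equals $1$. The kernel of $M_0$ has no component in a regular class, so neither does the range of $\overline M_1(w)$.

It suffices to find a complex vector $w'$ such that $\overline M_1(w')$, followed by projection onto the regular classes, is injective on $\mathcal N$. Lemma 2 then shows that $\overline M_1(w)+\delta\overline M_1(w')$ is injective for small $\delta>0$. Some maximal minor of $\overline M_1(\cdot)$ is then a nonzero polynomial, so it is nonzero at a real vector. A second use of Lemma 2 gives rank $N$.

Let $y$ have regular class, and let $T$ be the time shift. The operator $\prod_{\eta\in\mathcal G}(T-\mu(\eta y))$ annihilates the range of $M_0$ in the class $y^r$. By (10), it maps $M_1(e_y)e_\zeta$ to
$$
h_\zeta(y)\bigl(\mu(\zeta)\mu(y)\bigr)^n,\qquad0\le n\le L-n_0, \tag{11}
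$$
where
$$
h_\zeta(y)=\varphi(\zeta y)\beta(\zeta y)\prod_{\eta\in\mathcal G\setminus\{\zeta\}}\bigl(\mu(\zeta)\mu(y)-\mu(\eta y)\bigr).
$$

*Step 3: the horizon $L=2n_0-2$.* Take $w'=e_y$ for one $y$ of regular class. For $\zeta\ne1$, the product $\mu(\zeta)\mu(y)$ has degree two in $\sigma$, whereas $\mu(\eta y)$ has degree one. So for generic $\sigma$ every $h_\zeta(y)$ is nonzero, and the $n_0-1$ nodes $\mu(\zeta)\mu(y)$ are distinct. The matrix (11) is then invertible. Full rank persists at longer horizons.

*Step 4: the horizon $L=n_0$, for large $P$.* We first show that for generic $\sigma$ the $h_\zeta$, $\zeta\ne1$, are linearly independent polynomials in $y\in\mathbb C^D$.

Suppose $\sum a_\zeta h_\zeta=0$. Fix $\zeta'=(\zeta_2,\dots,\zeta_D)\ne(1,\dots,1)$, and set $y=(y_1,\bar\zeta')$. The factor $\varphi$ removes all terms except the $r$ terms with $\zeta=(\zeta_1,\zeta')$. These share the factor
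$$
\varphi(\zeta y)\beta(\zeta y)=\kappa_1(y_1^r-1)/r .
$$
Regard the remaining $r$ products as polynomials in $t=\lambda_1y_1$. Their coefficients are polynomials in $\sigma$, so it is enough to check independence at one value of $\sigma$.

Take $\sigma_1=0$ and the other ratios small and positive. Then $\vartheta=\mu(1,\zeta')$ satisfies $|\vartheta|<1$, and the factor indexed by $\eta=(\eta_1,\eta')$ becomes
$$
|\vartheta|^2-\mu(1,\eta'\bar\zeta')+(\vartheta-\eta_1)t .
$$
It is a nonzero polynomial that does not depend on $\zeta_1$. The $r$ products are thus one common nonzero polynomial divided by the respective factors $|\vartheta|^2-1+(\vartheta-\zeta_1)t$. These factors have distinct roots, so their reciprocals are linearly independent. Hence $a_\zeta=0$ whenever $\zeta'\ne(1,\dots,1)$. Exchanging directions $1$ and $2$ removes the remaining coefficients.

A nonzero combination of the $h_\zeta$ has degree at most $r+n_0-1$ in each variable. The points of regular class form a product grid with $(P-1)r$ values in each coordinate. Counting one variable at a time, the combination is nonzero at no fewer than
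$$
\bigl((P-1)r-r-n_0+1\bigr)^D>r^{2D}
$$
of these points, where we used $P\ge r^{D-1}+r+2$. Each class has $n_0$ points, so these points meet more than $n_0$ classes.

We can therefore choose points $y^1,\dots,y^{n_0-1}$ in distinct regular classes such that $(h_\zeta(y^j))$ is invertible. At each stage, take a nonzero combination vanishing at the earlier points, and choose a point of an unused class where it does not vanish. By (11) with $n=0$, the vector $w'=\sum_je_{y^j}$ has the property required in Step 2. This gives full rank for all $L\ge n_0$, and Lemma 1 gives the memory formula. ∎

By Step 1, the rank of the linearized scheme saturates at $(Pr-r+1)^D$ for generic $\sigma$. For $D\ge2$, the number of directions exposed only by nonlinearity thus grows with $P$.

## 7 Stable observability and approximate prediction

We return to the setting of Section 3 and ask how large an error the extra coordinates prevent. Define
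$$
\mathcal E_d(\epsilon)=\inf_{M,G}\ \sup_{\|x-\bar u\mathbf 1\|_\infty\le\epsilon}\bigl\|\mathcal O_L(x)-G(Rx,M(x))\bigr\|_2,
$$
where $M$ ranges over continuous maps into $\mathbb R^d$ and $G$ is arbitrary.

**Theorem 4 (Error caused by missing memory).** *Let $L\ge r$. Suppose $g''(\bar u)\ne0$, and suppose $g'(\bar u)$ lies outside the finite set $\mathcal X$ from the proof of Theorem 1. If*
$$
(P-1)(r-1)\le d<\min\{(P-1)L,\;P(r-1)\},
$$
*then there are $c,C>0$ such that $c\epsilon^2\le\mathcal E_d(\epsilon)\le C\epsilon^2$ for all small $\epsilon>0$.*

*Proof.* The matrix $\mathcal O_L'(\bar u\mathbf 1)$ contains the rows of $R$ and annihilates $\mathcal N$. The linearized history is therefore determined by $Rx$ and $(P-1)(r-1)$ further linear coordinates. Taylor's theorem gives the upper bound.

For the lower bound, let $w$ be the dipole vector from the proof of Theorem 1, and put $x_\epsilon=\bar u\mathbf 1+\epsilon w/2$. Scaling $w$ by a nonzero number does not change $\varrho$. By Step 5 of that proof and Lemma 2, there is a subspace $V_\epsilon$ of dimension $k_L$ on which
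$$
\|\mathcal O_L'(x_\epsilon)v\|_2\ge c_1\epsilon\|v\|_2,
$$
with $c_1>0$ independent of $\epsilon$.

Consider the Euclidean sphere of radius $\eta\epsilon$ in $V_\epsilon$, where $0<\eta\le1/2$. Since $P+d<k_L$, the Borsuk–Ulam theorem gives a point $v$ of this sphere for which $x_\epsilon+v$ and $x_\epsilon-v$ have the same image under $(R,M)$. Both states lie within distance $\epsilon$ of $\bar u\mathbf 1$ in the maximum norm. Since $\mathcal O_L$ is $C^2$,
$$
\|\mathcal O_L(x_\epsilon+v)-\mathcal O_L(x_\epsilon-v)\|_2\ge2c_1\eta\epsilon^2-C_1\eta^2\epsilon^2 .
$$
For a fixed small $\eta$, the right side is at least $c_1\eta\epsilon^2$. The decoder returns the same history for both states, so it errs by at least half this amount on one of them. ∎

## 8 Discussion

The linear law (1) combines two savings. Conservation removes one coordinate from each new observation, and this saving survives in every conservative scheme. The saturation at $Pr-r+1$ has a different origin: a repeated subcell profile evolves identically in all parents. Nonlinearity makes that evolution depend on the local state, and the second saving disappears.

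For forward Euler, Theorem 1 also settles the comparison between centralized and local encoders. The centralized encoder saves $L$ coordinates for $L\le r-1$. Its advantage then shrinks by $P-1$ coordinates per step until it vanishes at $L_*$. Theorem 4 shows that, near a constant state, the coordinates responsible for this change matter at second order in the amplitude.

### 8.1 Limitations and future work

All grids here are uniform and periodic, and all lower bounds concern continuous encoders. The thresholds on $P$ in Theorems 2 and 3 are not claimed to be optimal. Below them, we have not determined the memory of high-order schemes and systems for $L\ge r$, or of the multidimensional scheme for $r^D\le L<2r^D-2$. Exceptional mesh ratios and nondifferentiable limiters are not covered. Full Jacobian rank gives only local recovery of the fine state. The constants in Theorem 4 depend on the grid and the horizon, and their behavior under refinement remains open.

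## 9 Conclusions

For periodic scalar upwinding, on supports containing a constant state near which the flux is not affine, exact prediction of the parent averages for $L$ steps takes
$$
\min\{(P-1)L,\;P(r-1)\}
$$
additional continuous coordinates. The flux-divergence queue is optimal until it becomes as large as the unresolved state, and no exact reduction exists after that point. Under the stated conditions on the grid and the flux, the same conclusion holds for WENO discretizations of the Euler equations and for scalar upwinding in several dimensions.
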